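# Residual checks for choosing the dimension in linear bandits at the minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic linear bandits in which the reward depends only on the first $d^*$ coordinates of the action, with $d^*$ unknown. For arbitrary action sets and known $d^*$, the minimax regret over $T$ rounds is of order $d^*\sqrt T$. For unknown $d^*$, the best general guarantee has been of order $(d^*)^2\sqrt T$. We close this gap. We give a strategy with expected regret $\widetilde O(d^*\sqrt T)$ for every sequence of action sets that does not react to the learner, which includes fixed and i.i.d. action sets. The bound involves neither the number of actions, nor the ambient dimension, nor any eigenvalue or gap. The strategy keeps a model as long as its residuals along randomly drawn policies stay at the noise level, and it does not fit the larger models. We also prove that, if the action sets may react to past observations, then $(d^*)^2\sqrt T$ cannot be improved, and we determine the whole trade-off in that case up to logarithmic factors.

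## 1 Introduction

The regret of stochastic linear bandits is well understood when the dimension $d$ is given. Optimistic algorithms achieve $\widetilde O(d\sqrt T)$ on arbitrary action sets, and this order is optimal (Dani et al., 2008; Rusmevichientong and Tsitsiklis, 2010; Abbasi-Yadkori et al., 2011). In practice one has a long ordered list of features and does not know how many of them matter.

Foster et al. (2019, 2020) asked whether a bandit algorithm can do as well as if it knew the smallest well-specified model in a nested family. For general policy classes the answer is negative: an algorithm with regret of order $\sqrt T$ on the smallest class has to square the complexity factor of a larger one (Marinov and Zimmert, 2021). For linear models with arbitrary action sets, the known algorithms pay the same square and obtain $\widetilde O((d^*)^2\sqrt T)$ (Pacchiano et al., 2020a,b; Cutkosky et al., 2021). This bound is vacuous once $d^*\ge T^{1/4}$, although the problem with known dimension is learnable up to $d^*\approx T^{1/2}$. The lower bound of Zhu and Nowak (2022) only forces $d^*\sqrt T$. To the best of our knowledge, the correct power of $d^*$ has remained open, even for a fixed action set.

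The square is the price of running a learning algorithm for each larger model. That is more than the task requires, since it is enough to notice that the current model is wrong. The discrepancy principle works in this way: it goes through models of increasing size and keeps the first whose residuals are at the noise level (Morozov, 1966; Blanchard et al., 2018; Averyanov and Celisse, 2020). In a bandit problem, the difficulty is to decide where to observe the residuals, because each observation costs regret.

**Contribution.** We construct a discrepancy rule with expected regret $O(d^*\sqrt T\log^9T)$, simultaneously for all $d^*$ and for every oblivious sequence of action sets (Theorem 1). Thus, up to logarithms, the minimax rate is attained without knowing the dimension. We then show that obliviousness is necessary. If the action sets are chosen adaptively, any algorithm with regret $B$ in dimension one has regret $\Omega(\min\{T,d^2T/B\})$ in dimension $d$, and this is tight up to logarithms (Theorem 2). For a known dimension, the two settings have the same minimax rate.

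**Outline of the paper.** Section 2 states the model. Section 3 defines the strategy and discusses earlier work. Section 4 contains the main result, Section 5 treats adaptive action sets, and Section 6 concludes. Complete proofs are in the supplementary material.

## 2 Statistical model, main assumption, and notation

The horizon $T\ge3$ is known. In round $t$, the learner sees a nonempty compact subset $A_t$ of the Euclidean unit ball of $\mathbb R^p$, chooses $a_t\in A_t$, and observes
$$y_t=f^*(a_t)+\xi_t(a_t),\qquad f^*(a)=\langle a,\theta^*\rangle,\qquad\|\theta^*\|\le1 .$$
The noise functions $\xi_1(\cdot),\dots,\xi_T(\cdot)$ are measurable and independent, and $\mathbb Ee^{s\xi_t(a)}\le e^{s^2/2}$ for all $s$ and $a$. We write $\xi_t$ for $\xi_t(a_t)$.

Let $d^*\ge1$ be the smallest integer such that $\theta^*_j=0$ for all $j>d^*$. Nested feature maps are covered by identifying an action with its feature vector. The ambient dimension $p$ is arbitrary, and by padding with zeros we may assume $p\ge T$. The regret is
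$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Big[\max_{a\in A_t}f^*(a)-f^*(a_t)\Big].$$

**Notation.** Put $L=\log T$. Let $\mathbb D$ be the set of powers of two in $[1,T]$, and let $J=|\mathbb D|\le3L$. For $D\in\mathbb D$, let $\Theta_D$ be a $1/T$-net of the unit ball of the first $D$ coordinates, contained in that ball, with $|\Theta_D|\le(3T)^D$. A *block* of length $\ell\in\mathbb D$ is an interval $\{(i-1)\ell+1,\dots,i\ell\}$ with $i\ge1$. The letter $C$ denotes numerical constants that may change between occurrences, and $\widetilde O$ hides powers of $L$ only.

**Assumption 1 (Oblivious action sets).** The sequence $(A_t)$ is deterministic, or it is random and independent of the noise and of the learner's randomization.

The sets are still revealed one at a time, and no stationarity is required. We call the action sets *adaptive* if $A_t$ may depend on past actions and rewards.

## 3 Linear forecaster and discrepancy rule

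### 3.1 Linear forecaster

The strategy runs in stages with working dimension $d=1,2,4,\dots$. A stage ends when an alarm is raised, and the next one starts from scratch with $d$ doubled. If $d$ exceeds $T$, the learner plays arbitrarily until the end. We describe one stage and number its rounds from $1$.

Each round is either a *learning* round or a *checking* round. Only learning rounds are used for prediction. Write $\bar a$ for the first $d$ coordinates of $a$. Let $f_t(a)$ be the Vovk–Azoury–Warmuth prediction
$$\bar a^\top\Big(I_d+\bar a\bar a^\top+\sum_s\bar a_s\bar a_s^\top\Big)^{-1}\sum_sy_s\bar a_s$$
clipped to $[-1,1]$, where $s$ runs over the learning rounds before $t$. The *greedy action* $\hat a_t$ maximizes $f_t$ on $A_t$.

For a candidate parameter $g$ in one of the nets, fix a maximizer $a_t(g)$ of $\langle a,g\rangle$ over $A_t$. The *claim* of $g$ in round $t$ is
$$e_t(g)=\big[\langle a_t(g),g\rangle-f_t(a_t(g))\big]\;\mathbb I\big\{\langle a_t(g),g\rangle>f_t(\hat a_t)\big\}\in[0,2].$$
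It is the residual that $g$ predicts at its own action, counted when $g$ promises more than the forecaster does. The claim bounds both the promised gain and the estimated cost of trying the action:
$$\langle a_t(g),g\rangle-f_t(\hat a_t)\le e_t(g),\qquad f_t(\hat a_t)-f_t(a_t(g))\le e_t(g)\ \text{ if }e_t(g)>0. \tag{1}$$

### 3.2 Related work

**Corralling and regret balancing.** These methods run one base algorithm per model under a master algorithm (Agarwal et al., 2017; Pacchiano et al., 2020a,b; Cutkosky et al., 2021). For linear models they give $\widetilde O((d^*)^2\sqrt T)$ on arbitrary action sets. On finite sets they give $d^*\sqrt T$ times logarithmic factors that involve the number of actions. Such factors are polynomial in the dimension for combinatorial or discretized continuous sets.

**Testing under additional conditions.** Foster et al. (2019) move to the next model when a test rejects the current one, as we do. With finitely many actions, i.i.d. contexts and an eigenvalue condition, they obtain a bound of order $T^{2/3}(d^*)^{1/3}$. Ghosh et al. (2021) obtain $d^*\sqrt T$ plus a term that is polynomial in the ambient dimension and in the inverse of the smallest nonzero coordinate of $\theta^*$.

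**Lower bounds.** Zhu and Nowak (2022) show that the finite-action rate $\sqrt{d^*T}$ is not attainable for all $d^*$ when the number of actions may grow. Their bound leaves $d^*\sqrt T$ possible. The bounds of Marinov and Zimmert (2021) concern general policy classes and do not give $(d^*)^2$ for well-specified linear models.

**Borrowed tools.** We use the trace–rank inequality as Russo and Van Roy (2016) use it for Thompson sampling. Our weight update is of the sleeping-experts type (Freund et al., 1997). Random checks at several time scales appear in nonstationary bandits (Auer et al., 2019; Wei and Luo, 2021). Trading the number of checks against their precision on a dyadic grid is Levin's work investment strategy (see Goldreich, 2017). The benefit of repeating a random direction on the Euclidean ball, which we use only as intuition, is also known (see Maiti et al., 2026).

### 3.3 Probes and the discrepancy rule

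Suppose that the untried actions form a $D$-dimensional ball and that the best of them has a residual $\Delta$. Finding that action takes about $D^2/\Delta^2$ plays. A random direction, however, has a residual of about $\Delta/\sqrt D$, which is detected after $D/\Delta^2$ repetitions. The construction below obtains this saving for action sets of any shape that change over time. It repeats a random *candidate* $g$, whose distribution is learned from the claims.

Let $C_0$ be a large numerical constant, fixed in Appendix D, and set
$$\lambda=C_0L,\qquad\Gamma=32J^3\lambda^2,\qquad\delta=\frac1{16J},\qquad H=\frac{4\Gamma\sqrt T}{\delta}.$$

**Weights.** For each pair $(D,\ell)\in\mathbb D^2$ with $D\ge d$, the learner keeps weights $w$ on $\Theta_D$. They start at $1$ and change only at the end of a block of length $\ell$. Let $\rho$ be the normalized weights. For a round $t$ of such a block $I$, define
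$$\chi_t(g)=\mathbb I\Big\{e_t(g)>0,\ \sum_{s\in I,\,s<t}e_s(g)<H\Big\},\qquad U_t(g)=\sum_{s\in I,\,s\le t}\chi_s(g)e_s(g),$$
$$\bar U_t=\sum_g\rho(g)U_t(g),\qquad\kappa_t=\frac1{D+\sqrt T\,\bar U_t/\ell}.$$
The dependence on $(D,\ell)$ is left implicit. Within a block, $\kappa_t$ is nonincreasing and at most $1/D$, and $U_t(g)\le H+2$. Write $U_I,\bar U_I,\kappa_I$ for the values at the last round of $I$, and put
$$M_I(g,\theta)=\sum_{t\in I}\chi_t(g)\big[\langle a_t(g),\theta\rangle-f_t(a_t(g))\big].$$
This is the total mean residual along the actions of $g$ if $\theta$ is the true parameter. Note that $M_I(\theta,\theta)=U_I(\theta)$. We say that $\theta\in\Theta_D$ is

- *heavy* in $I$ if $\sum_{t\in I}e_t(\theta)\ge H$, which implies $U_I(\theta)\ge H$;
- *exposed* in $I$ if $\kappa_I\sum_g\rho(g)M_I(g,\theta)^2\ge2\Gamma\ell/D$;
- *hidden* in $I$ if it is heavy and not exposed.

At the end of the block the weights are updated by
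$$w(\theta)\leftarrow w(\theta)\,\big(1+\mathbb I\{\theta\text{ is hidden in }I\}\big)\,\big(1-\delta U_I(\theta)/H\big). \tag{2}$$

**Probes.** A *channel* is a triple $(D,\ell,k)\in\mathbb D^3$. It is *open* if $D\ge d$ and $k\le\ell$. At the start of each block of length $\ell$, an open channel draws $k$ independent *probes* $(g,z)$ from $\rho\otimes\mathrm{Unif}[0,1]$ and keeps them for that block. A probe is *active* in round $t$ if $\chi_t(g)=1$ and $z\le\kappa_t$.

**Actions.** In each round, a fair coin decides the type of the round, and a channel is chosen uniformly among all $J^3$ channels. The default action is $\hat a_t$. If the channel is open, the default is overridden as follows.

- In a checking round, one of the $k$ probes of the channel is chosen uniformly. If it is active, the learner plays $a_t(g)$, and we say that the probe is *played*.
- In a learning round, a fresh $g\sim\rho$ is drawn, and $a_t(g)$ is played with probability $d\kappa_t\chi_t(g)/2\le1/2$.

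An active probe is therefore played with probability $q=1/(2J^3k)$. Set $m=\max\{q\ell,L\}$.

**Discrepancy rule.** An alarm is raised after round $t$ if
$$\Big|\sum_{s\le t}\big(y_s-f_s(a_s)\big)\Big|>\lambda\sqrt{dT}, \tag{3}$$
or if $t$ ends a block $I$ and some probe of that block satisfies
$$\Big|\sum_{s\in I:\ \text{the probe is played at }s}\big(y_s-f_s(a_s)\big)\Big|>\lambda\sqrt m . \tag{4}$$

**Remarks.** The strategy needs only $T$ as input. No model of dimension larger than $d$ is fitted, since the update (2) uses only the action sets and the functions $f_t$. Learning rounds explore about $d$ times as often as checking rounds. This keeps the estimation error of a correct model at the noise level along the probes, which is why the threshold in (4) does not depend on $d$.

## 4 Theoretical optimality result

**Theorem 1 (Upper bound for oblivious action sets).** *Under Assumption 1, the strategy of Section 3 satisfies, for every $\theta^*$ with $\|\theta^*\|\le1$,*
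$$\mathrm{Reg}_T\le C\,d^*\sqrt T\,\log^9T .$$

*Sketch of the proof.* The full proof is in Appendices A–F. A stage with $d\ge d^*$ raises an alarm with probability at most $1/4$, so overshooting the dimension is cheap. The estimated cost of exploration in a stage is $\widetilde O(d\sqrt T)$. By (1) and (3), it remains to bound the total claim, before the alarm, of a net point close to $\theta^*$ in a dimension $D\approx\max\{d,d^*\}$.

This total is essentially at most $H$ times the number of blocks in which the point is heavy. Each block in which it is exposed triggers an alarm with probability of order $1/D$. The function $M_I(g,\cdot)$ is affine, which forces the hidden candidates to have small mass under $\rho$. Since their weights are doubled, no candidate can be hidden often. Altogether there are $\widetilde O(D)$ heavy blocks on average. ∎

Let us comment on the result. First, the bound is non-asymptotic, and $C$ does not depend on $p$, on the action sets, or on the size of the nonzero coordinates of $\theta^*$. Second, it is sublinear for $d^*$ up to $T^{1/2}$, apart from logarithms, instead of $T^{1/4}$. Third, it cannot be improved beyond logarithms even when the dimension is known.

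**Example 1.** Let $d\le\sqrt T$, let every $A_t$ be the unit ball of the first $d$ coordinates, and let the noise be standard Gaussian. For every algorithm there is a parameter in that ball with $\mathrm{Reg}_T\ge d\sqrt T/(16\sqrt3)$ (Lattimore and Szepesvári, 2020, Theorem 24.2).

**Corollary 1 (Minimax adaptivity).** *Consider fixed action sets, i.i.d. action sets with unknown distribution, or oblivious sequences of action sets. In each of the three settings, one strategy attains the minimax regret over $\{\theta^*:d^*\le d\}$ up to a factor $C\log^9T$, simultaneously for all $d\le\sqrt T$.*

## 5 Comparison to other model selection rules

Regret balancing does not need Assumption 1. The next theorem shows that its rate is optimal when the assumption is dropped. Hence no rule whose guarantee extends to adaptive action sets can reach the rate of Theorem 1.

**Theorem 2 (Trade-off for adaptive action sets).**

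*(i) Let $5\le d\le p$ and $B>0$, and let the noise be standard Gaussian. Suppose that an algorithm has $\mathrm{Reg}_T\le B$ on every instance with adaptive action sets and $d^*=1$. Then there is an instance with adaptive action sets and $d^*\le d$ on which*
$$\mathrm{Reg}_T\ge\frac T{1600}\min\Big\{1,\frac{d^2}B\Big\}.$$

*(ii) For every power of two $d_0\le\sqrt T$, there is an algorithm such that, for all adaptive action sets and all $d^*$,*
$$\mathrm{Reg}_T\le C\Big(d_0+\frac{(d^*)^2}{d_0}\Big)\sqrt T\log^3T .$$

Part (i) is the new statement. Part (ii) is the regret balancing argument of Pacchiano et al. (2020b) and Cutkosky et al. (2021), which we include for completeness. The two parts match, up to logarithms, with $B\approx d_0\sqrt T$.

The table gives the resulting rates, up to logarithms and capped at $T$. For unknown $d^*$, it refers to algorithms with regret $\widetilde O(\sqrt T)$ when $d^*=1$.

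| Action sets | Known $d^*$ | Unknown $d^*$, earlier bound | Unknown $d^*$, optimal rate |
|---|---|---|---|
| Fixed, i.i.d. or oblivious | $d^*\sqrt T$ | $(d^*)^2\sqrt T$ | $d^*\sqrt T$ |
| Adaptive | $d^*\sqrt T$ | $(d^*)^2\sqrt T$ | $(d^*)^2\sqrt T$ |

## 6 Conclusion

We determined, up to logarithms, the cost of not knowing the dimension of a linear bandit with arbitrary action sets. There is no cost when the action sets are oblivious, and the cost is a factor $d^*$ when they are adaptive.

Several questions remain. Our strategy keeps weights on exponentially large nets, so it is not computationally efficient. The guarantee is in expectation, and we have not optimized the power of the logarithm. It would also be useful to allow an approximation error, so that no model needs to be exactly correct.

---

# Supplementary material

Appendix A collects auxiliary results, and Appendix B sets up the analysis of one stage. Appendix C controls the noise in the residuals. Appendix D bounds the probability of a false alarm and the cost of exploration. Appendix E bounds the claims accumulated before an alarm. Appendices F and G prove the two theorems.

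## A Auxiliary lemmas

**Lemma 1 (Freedman, 1975).** *Let $(S_t)$ be a martingale with $S_0=0$, increments bounded in absolute value by $b$, and sum of conditional variances at most $v$. For $x>0$, with probability at least $1-2e^{-x}$, we have $\max_t|S_t|\le\sqrt{2vx}+bx$.*

**Lemma 2.** *Let $\iota_t\in\{0,1\}$ be determined before the noise of round $t$ is drawn, and let $s,x>0$. With probability at least $1-2e^{-x}$, for all $t$,*
$$\Big|\sum_{u\le t}\iota_u\xi_u\Big|\le\frac xs+\frac s2\sum_{u\le t}\iota_u .$$

*Proof.* Apply the maximal inequality to the nonnegative supermartingales $\exp\big(\pm s\sum_{u\le t}\iota_u\xi_u-\frac{s^2}2\sum_{u\le t}\iota_u\big)$. ∎

**Lemma 3 (Cesa-Bianchi and Lugosi, 2006, Theorem 11.8).** *For any sequence $(x_i,y_i)_{i\le n}$ in $\mathbb R^d\times\mathbb R$ with $\|x_i\|\le1$, the Vovk–Azoury–Warmuth predictions $\tilde y_i$ satisfy, for all $\theta\in\mathbb R^d$,*
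$$\sum_i(\tilde y_i-y_i)^2-\sum_i(\langle x_i,\theta\rangle-y_i)^2\le\|\theta\|^2+d\log(1+n/d)\max_iy_i^2 .$$

**Lemma 4.** *Every real square matrix $G$ satisfies $(\operatorname{tr}G)^2\le\operatorname{rank}(G)\,\|G\|_F^2$.*

*Proof.* The absolute value of the trace is at most the sum of the nonzero singular values. Apply the Cauchy–Schwarz inequality. ∎

**Lemma 5.** *Let $r\le T$ and $e_1,\dots,e_r\in[0,2]$. Let $N$ be the number of blocks $I\subseteq\{1,\dots,r\}$, of any length, with $\sum_{t\in I}e_t\ge H$. Then $\sum_{t\le r}e_t\le H(N+J)$.*

*Proof.* The binary expansion of $r$ partitions $\{1,\dots,r\}$ into at most $J$ blocks. As long as some piece has sum at least $H$, split it into its two halves. Such a piece is not a singleton, because $H>2$. There are at most $N$ splits, so we end with at most $N+J$ pieces, each with sum below $H$. ∎

## B Main quantities and notation

In Appendices B–F we condition on the action sets, which Assumption 1 allows. Let $d^\circ$ be the smallest power of two that is at least $d^*$. We assume $d^\circ\le\sqrt T$, since otherwise $\mathrm{Reg}_T\le2T\le4d^*\sqrt T$.

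Fix a stage with $d\in\mathbb D$ and condition on everything that precedes it. The remaining action sets are deterministic, and the remaining noise and randomization are independent of the past.

We study the *unstopped run*, in which the stage continues to the horizon and alarms are ignored. It has at most $T$ rounds. Let $\tau$ be its first alarm time, or its last round if there is no alarm. The actual stage coincides with the unstopped run up to $\tau$. Sums without a stated range run over the whole unstopped run.

We generate the probes from a separate array of independent uniform variables, using the quantile function of the current $\rho$. Let $\mathcal G_t$ be generated by all the other randomization of rounds $1,\dots,t$ and by the noise functions of these rounds. Let $\mathcal G$ be the last of these $\sigma$-fields.

The forecaster uses only learning rounds, and learning rounds do not use the probes. By induction, $f_t,e_t,\chi_t,\kappa_t$ and the weights in force in round $t$ are $\mathcal G_{t-1}$-measurable. This gives the following property, which is where obliviousness is needed.

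> **(P)** Given $\mathcal G$, the functions $M_I$ and the heavy, exposed and hidden sets are fixed. The probes are independent, each with the law $\rho\otimes\mathrm{Unif}[0,1]$ of its block.

For a $\mathcal G_{t-1}$-measurable function $\varphi\ge0$ on $A_t$, define
$$\alpha_t(\varphi)=\frac1{J^3}\sum_{\text{open channels}}\kappa_t\sum_g\rho(g)\chi_t(g)\varphi(a_t(g)).$$
Given $\mathcal G_{t-1}$, the current probes also have law $\rho\otimes\mathrm{Unif}[0,1]$. Therefore
$$\begin{aligned}
\mathbb E\big[\varphi(a_t)\,\mathbb I\{\text{a probe is played at }t\}\big]&=\tfrac12\,\mathbb E\alpha_t(\varphi),\\
\mathbb E\big[\varphi(a_t)\,\mathbb I\{\text{a fresh candidate is played at }t\}\big]&=\tfrac d4\,\mathbb E\alpha_t(\varphi).
\end{aligned} \tag{5}$$
Moreover, given $\mathcal G_{t-1}$, round $t$ is a learning round with the default action with probability at least $1/4$.

## C Control of the stochastic part of the residuals

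For a probe $(g,z)$ of a block $I$, let $\iota_t$ indicate that it is played in round $t$, and let $\eta_t$ indicate that it is active.

**Lemma 6.** *There is an event $\Omega$ of probability at least $1-1/(16T)$ on which every probe satisfies*
$$\sum_{t\in I}\iota_t\le Cm,\qquad\Big|\sum_{t\in I}\iota_t\xi_t\Big|+\Big|\sum_{t\in I}(\iota_t-q\eta_t)\,(f^*-f_t)(a_t(g))\Big|\le C\sqrt{Lm}. \tag{6}$$
*The constant $C$ does not depend on $C_0$.*

*Proof.* Given the whole past and the current probes, $\iota_t$ is Bernoulli with mean $q\eta_t$. Take $x=cL$ for a numerical constant $c$, and recall that $m\ge q\ell$ and $m\ge L$.

Lemma 1 with $b=1$ and $v=q\ell$ gives $\sum_{t\in I}\iota_t\le Cm$. Lemma 2 with $s=\sqrt{x/m}$ then bounds the noise sum by $C\sqrt{Lm}$. Since $|f^*-f_t|\le2$, Lemma 1 with $b=2$ and $v=4q\ell$ gives the same bound for the last sum.

An open channel uses at most $2T/\ell$ blocks with $k\le\ell$ probes each, so there are at most $2J^3T$ probes. The total failure probability is at most $12J^3Te^{-x}$, which is at most $1/(16T)$ for $c$ large enough. ∎

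## D False alarms and the cost of exploration

**Lemma 7.** *If $C_0$ is large enough and $d\ge d^*$, the stage raises an alarm with probability at most $1/4$.*

*Proof.* Put $\varphi_t=(f_t-f^*)^2$. Let $Q_{\rm learn}$, $Q_{\rm probe}$ and $Q_{\rm all}$ be the sums of $\varphi_t(a_t)$ over learning rounds, rounds in which a probe is played, and all rounds, respectively.

Apply Lemma 3 to the learning rounds, with the first $d$ coordinates of $\theta^*$ as comparator. For the unclipped prediction $\tilde y_t$,
$$(\tilde y_t-y_t)^2-(f^*(a_t)-y_t)^2=(\tilde y_t-f^*(a_t))^2-2\xi_t(\tilde y_t-f^*(a_t)).$$
The last term has conditional mean zero. Clipping does not increase the error, and $\mathbb E\max_ty_t^2\le CL$. Hence $\mathbb EQ_{\rm learn}\le CdL^2$.

By (5) and the sentence following it,
$$\mathbb EQ_{\rm learn}\ge\frac d4\sum_t\mathbb E\alpha_t(\varphi_t)+\frac14\sum_t\mathbb E\varphi_t(\hat a_t).$$
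It follows that
$$\mathbb EQ_{\rm probe}\le\frac2d\,\mathbb EQ_{\rm learn}\le CL^2,\qquad\mathbb EQ_{\rm all}\le7\,\mathbb EQ_{\rm learn}\le CdL^2 .$$
By Markov's and Kolmogorov's inequalities, each of the events
$$Q_{\rm probe}\le CL^2,\qquad Q_{\rm all}\le CdL^2,\qquad\max_t\Big|\sum_{s\le t}\xi_s\Big|\le4\sqrt T$$
has probability at least $15/16$. Their intersection with $\Omega$ has probability at least $3/4$.

On this intersection, the Cauchy–Schwarz inequality bounds the left side of (3) by
$$\sqrt{TQ_{\rm all}}+4\sqrt T\le CL\sqrt{dT},$$
and the left side of (4) by
$$\sqrt{CmQ_{\rm probe}}+C\sqrt{Lm}\le CL\sqrt m .$$
These constants do not depend on $C_0$, so there is no alarm if $C_0$ is large enough. ∎

From now on, $C_0\ge1$ is fixed so that Lemma 7 holds and the last bound in (6) is at most $\lambda\sqrt m$. Then $\sqrt T\le H\le CL^6\sqrt T$.

**Lemma 8.** *For every $d\in\mathbb D$, we have $\ \mathbb E\sum_t[f_t(\hat a_t)-f_t(a_t)]\le CdL\sqrt T$.*

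*Proof.* Put $\varphi_t=f_t(\hat a_t)-f_t(\cdot)\ge0$, which vanishes at the default action. By (5), the expectation is at most $d\sum_t\mathbb E\alpha_t(\varphi_t)$.

Fix an open channel and one of its blocks, possibly cut by the horizon. Set $\bar U_{t-1}=0$ at the first round of the block. By the second inequality in (1),
$$\begin{aligned}
\sum_{t\in I}\kappa_t\sum_g\rho(g)\chi_t(g)\varphi_t(a_t(g))&\le\sum_{t\in I}\kappa_t(\bar U_t-\bar U_{t-1})\\
&\le\int_0^{H+2}\frac{du}{D+\sqrt Tu/\ell}\le\frac{CL\ell}{\sqrt T}.
\end{aligned}$$
Summing over at most $2T/\ell$ blocks and averaging over the channels gives $\sum_t\alpha_t(\varphi_t)\le CL\sqrt T$. ∎

## E Control of the claims before an alarm

In this appendix, $D=\max\{d,d^\circ\}$ and $\theta^\circ\in\Theta_D$ satisfies $\|\theta^\circ-\theta^*\|\le1/T$. Only weights and channels with this value of $D$ are considered. Our aim is to bound
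$$Z=\sum_{t<\tau}e_t(\theta^\circ).$$
Among the blocks of all lengths contained in $\{1,\dots,\tau-1\}$, let $N_{\rm hid}$ count those in which $\theta^\circ$ is hidden, and let $N_{\rm exp}$ count those in which it is exposed.

**Lemma 9.** *We always have $N_{\rm hid}\le5JDL+Z/(4H)$.*

*Proof.* Fix $\ell$ and a complete block $I$ of length $\ell$. Let $S$ be its set of hidden candidates, and put $\beta=\rho(S)$. If $S$ is nonempty, consider the matrix
$$G(g,\theta)=\sqrt{\rho(g)\rho(\theta)}\,M_I(g,\theta),\qquad g,\theta\in S .$$
It has three properties.

- Its rank is at most $D+1\le2D$, because $M_I(g,\cdot)$ is affine on a $D$-dimensional space.
- Its trace is at least $\beta H$, because hidden candidates are heavy.
- Its squared Frobenius norm is at most $2\beta\Gamma\ell/(D\kappa_I)$, because hidden candidates are not exposed.

Lemma 4 gives $\beta^2H^2\le4\beta\Gamma\ell/\kappa_I$. Since $4\Gamma\sqrt T=\delta H$ and $H\ge\sqrt T$,
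$$\beta\le\frac{4\Gamma(D\ell+\sqrt T\,\bar U_I)}{H^2}\le\frac{D\ell}T+\frac{\delta\bar U_I}H .$$
This also holds when $S$ is empty. Hence the update (2) multiplies the total weight by at most
$$1+\beta-\delta\bar U_I/H\le1+D\ell/T .$$
There are at most $T/\ell$ updates, so the total weight never exceeds $|\Theta_D|e^D\le e^{3DL}$.

Let $N_\ell$ be the contribution of length $\ell$ to $N_{\rm hid}$. We have $\delta U_I(\theta^\circ)/H\le2\delta\le1/2$, and $1-x\ge e^{-2x}$ on $[0,1/2]$. Also $U_I(\theta^\circ)\le\sum_{t\in I}e_t(\theta^\circ)$. After the last block contained in $\{1,\dots,\tau-1\}$, the weight of $\theta^\circ$ is therefore at least $2^{N_\ell}e^{-2\delta Z/H}$.

Comparing the two bounds gives $N_\ell\le5DL+4\delta Z/H$. Sum over the $J$ lengths and use $\delta=1/(16J)$. ∎

**Lemma 10.** *We have $\mathbb E[N_{\rm exp}\,\mathbb I\{\Omega\}]\le2D$.*

*Proof.* Call a probe $(g,z)$ of channel $(D,\ell,k)$ in a complete block $I$ *revealing* if
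$$z\le\kappa_I\quad\text{and}\quad M_I(g,\theta^\circ)^2\ge\Gamma k\ell .$$

*Step 1: on $\Omega$, a revealing probe satisfies (4).* Since $\Gamma k=16\lambda^2/q$, we have $q|M_I(g,\theta^\circ)|\ge4\lambda\sqrt{q\ell}$. As $|M_I(g,\theta^\circ)|\le2\ell$, this forces $q\ell\ge4\lambda^2\ge L$, so $m=q\ell$. Replacing $\theta^\circ$ by $\theta^*$ changes $M_I$ by at most $\ell/T\le1$. Thus
$$q|M_I(g,\theta^*)|\ge3\lambda\sqrt m .$$
Since $z\le\kappa_I\le\kappa_t$, we have $\eta_t=\chi_t(g)$ throughout $I$. The sum in (4) therefore equals
$$qM_I(g,\theta^*)+\sum_{t\in I}\iota_t\xi_t+\sum_{t\in I}(\iota_t-q\eta_t)(f^*-f_t)(a_t(g)).$$
By (6), its absolute value is at least $2\lambda\sqrt m$.

*Step 2: exposure produces revealing probes.* Condition on $\mathcal G$, and let $I$ be a complete block of length $\ell$ in which $\theta^\circ$ is exposed. Put $x(g)=M_I(g,\theta^\circ)^2/(\Gamma\ell)$, which is at most $\ell$. For $x\ge0$, the powers of two in $[1,x]$ add up to at least $x-1$. By (P), the expected number of revealing probes of $I$, over all $k$, is
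$$\kappa_I\sum_g\rho(g)\sum_{k\in\mathbb D,\ k\le\ell}k\,\mathbb I\{k\le x(g)\}\ \ge\ \kappa_I\sum_g\rho(g)x(g)-\kappa_I\ \ge\ \frac2D-\frac1D .$$
The probes are independent, so $I$ has a revealing probe with probability at least $1-e^{-1/D}\ge1/(2D)$. Distinct blocks use distinct probes, so these events are independent given $\mathcal G$.

*Step 3: waiting time.* List the blocks of the unstopped run in which $\theta^\circ$ is exposed by their last round, breaking ties by length. This list is $\mathcal G$-measurable. Let $W$ be the number of its blocks before the first one with a revealing probe, or the length of the list if there is none. By Step 2, $\mathbb E[W\mid\mathcal G]\le2D$.

By Step 1, on $\Omega$ no block that ends before $\tau$ has a revealing probe. Hence $N_{\rm exp}\le W$ on $\Omega$. ∎

**Lemma 11.** *We have $\mathbb EZ\le CDL^8\sqrt T$.*

*Proof.* A heavy candidate is exposed or hidden. Lemmas 5 and 9 give
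$$Z\le H(N_{\rm exp}+N_{\rm hid}+J)\le H(N_{\rm exp}+6JDL)+Z/4 .$$
Thus $Z\le2H(N_{\rm exp}+6JDL)$. On $\Omega$ we apply Lemma 10. Outside $\Omega$ we use $Z\le2T$, which contributes at most $1/8$. The bound $H\le CL^6\sqrt T$ completes the proof. ∎

## F Proof of Theorem 1 and Corollary 1

Consider a stage with $d\in\mathbb D$, and take $D$ and $\theta^\circ$ as in Appendix E. By the first inequality in (1),
$$\max_{a\in A_t}f^*(a)\le\langle a_t(\theta^\circ),\theta^\circ\rangle+\frac1T\le f_t(\hat a_t)+e_t(\theta^\circ)+\frac1T .$$
The regret of round $t$ is therefore at most
$$\frac1T+e_t(\theta^\circ)+\big[f_t(\hat a_t)-f_t(a_t)\big]+\big[f_t(a_t)-y_t\big]+\xi_t .$$
Sum this over $t<\tau$, and bound the regret of round $\tau$ by $2$. Condition (3) fails at time $\tau-1$, so the regret of the stage is at most
$$3+Z+\sum_t\big[f_t(\hat a_t)-f_t(a_t)\big]+\lambda\sqrt{dT}+\max_t\Big|\sum_{s\le t}\xi_s\Big| .$$
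The last term has expectation at most $2\sqrt T$ by Doob's inequality. With Lemmas 8 and 11, the expected regret of the stage, given its past, is at most
$$C\max\{d,d^\circ\}\,L^8\sqrt T. \tag{7}$$
This bound is trivial for a final stage with $d>T$.

There are at most $J$ stages with $d\le d^\circ$. For $j\ge1$, the stage $d=2^jd^\circ$ is reached only after $j$ alarms in stages with $d\ge d^*$. By Lemma 7, applied conditionally to each of them, this has probability at most $4^{-j}$. Summing (7) and using $d^\circ<2d^*$,
$$\mathrm{Reg}_T\le Cd^\circ L^8\sqrt T\Big(J+\sum_{j\ge1}2^j4^{-j}\Big)\le Cd^*L^9\sqrt T .$$
This proves Theorem 1. The three settings of Corollary 1 satisfy Assumption 1 and contain Example 1, so the corollary follows. ∎

## G Proof of Theorem 2

### G.1 Lower bound

**Construction.** Put
$$r=d-1,\qquad\Delta=\min\Big\{\frac1{400},\frac{r^2}{192B}\Big\},\qquad v=\frac{48\Delta^2}r,\qquad N_0=\frac rv .$$
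We use only the first $d$ coordinates and write vectors as pairs in $\mathbb R\times\mathbb R^r$. The parameter is $\theta^*=(\Delta,\vartheta)$. Let $x_s$ be the second component of $a_s$, and define
$$\Sigma_t=\Big(v^{-1}I_r+\sum_{s<t}x_sx_s^\top\Big)^{-1},\qquad\mu_t=\Sigma_t\sum_{s<t}y_sx_s,$$
$$A_t=\{(1,0)\}\cup\{(0,x):\|x\|\le1,\ \langle x,\mu_t\rangle=0\}.$$
The set $A_t$ is a function of the past observations only. Call a round *exploratory* if $a_t\ne(1,0)$, and let $N$ be the number of such rounds.

Let $\mathbb P_0$ be the law of the interaction when $\vartheta=0$, and let $\mathbb P_1$ be its law when $\vartheta\sim\mathcal N(0,vI_r)$. Under $\mathbb P_1$, the law of $\vartheta$ given the past and $a_t$ is $\mathcal N(\mu_t,\Sigma_t)$.

**The two laws are close.** Under $\mathbb P_0$ we have $d^*=1$, and every exploratory round costs $\Delta$. Hence $\mathbb E_0N\le B/\Delta\le N_0/4$, and $\mathbb P_0(N\le N_0)\ge3/4$.

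The reward of $(1,0)$ has the same conditional law under both measures. The reward of an exploratory action $(0,x)$ is $\mathcal N(0,1)$ under $\mathbb P_0$. Under $\mathbb P_1$, given the past and the action, it is $\mathcal N(0,1+u)$ with $u=x^\top\Sigma_tx\le v$, because $\langle x,\mu_t\rangle=0$. The Kullback–Leibler divergence between these two laws is
$$\frac12\Big[\log(1+u)-\frac u{1+u}\Big]\le\frac{v^2}4 .$$
By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le v^2N_0/16=3\Delta^2$. Pinsker's inequality then gives $\mathbb P_1(N\le N_0)\ge1/2$.

**Regret under the prior.** Suppose that at most $N_0$ exploratory rounds precede round $t$. Under $\mathbb P_1$ this event has probability at least $1/2$, and on it
$$\operatorname{tr}\Sigma_t\ge\frac{r^2}{\operatorname{tr}\Sigma_t^{-1}}\ge\frac{r^2}{r/v+N_0}=\frac{rv}2 .$$
Let $\Pi$ be the orthogonal projection onto $\mu_t^\perp$. The best exploratory action has mean reward $X=\|\Pi\vartheta\|$. Given the past, $\Pi\vartheta$ is a centered Gaussian vector. Since $\Sigma_t\preceq vI_r$ and $r\ge4$, its conditional moments satisfy
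$$\mathbb EX^2\ge\frac{rv}2-v\ge\frac{rv}4=12\Delta^2,\qquad\mathbb EX^4\le3(\mathbb EX^2)^2 .$$
Hölder's inequality gives $\mathbb EX\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge2\Delta$.

The learner's action has conditional mean reward $\Delta$ or $0$. On the event above, the conditional regret of round $t$ is thus at least $\Delta$, and it is nonnegative otherwise. The regret averaged over the prior is at least $\Delta T/2$.

**Norm constraint.** The regret of one round is at most $2\|\theta^*\|$. Parameters with $\|\theta^*\|>1$ therefore contribute at most
$$2T\,\mathbb E_1\|\theta^*\|^2=98\Delta^2T\le\Delta T/4$$
to the average. Some parameter with $\|\theta^*\|\le1$ thus has regret at least $\Delta T/4$. Finally, $r\ge4d/5$ gives $\Delta\ge\min\{1,d^2/B\}/400$, which proves (i). ∎

### G.2 Upper bound

We use the following consequence of Abbasi-Yadkori et al. (2011, Theorem 3). Run their algorithm OFUL on the first $D\ge d^*$ coordinates, with confidence parameter $T^{-5}$ and any adaptive action sets. With probability at least $1-T^{-5}$, its cumulative regret after $n$ rounds is at most $CDL\sqrt n$ for all $n\le T$.

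**Algorithm.** Proceed in stages $d=d_0,2d_0,\dots$, and play arbitrarily once $d>\sqrt T$. Stage $d$ starts a new copy of OFUL for each power of two $D\in[d,\sqrt T]$. After $A_t$ is revealed, the round is given to copy $D$ with probability $p_D=c(d/D)^2$, where $c\in[3/4,1]$ is the normalizing constant.

Let $Y_D$ be the total reward of copy $D$ so far, and set $\omega_D=C_1L^2D\sqrt{T/p_D}$ for a large numerical constant $C_1$. The stage ends as soon as
$$Y_D/p_D+2\omega_D<Y_{D'}/p_{D'}-\omega_{D'}\quad\text{for some }D,D'. \tag{8}$$

**Analysis.** We may again assume $d^\circ\le\sqrt T$, because $d_0+(d^*)^2/d_0\ge2d^*$. Let $R_D$ be the regret accumulated by copy $D$, and let $V$ be the sum of the optimal mean rewards over the rounds of the stage so far.

The process $Y_D+R_D-p_DV$ is the sum of the noise of copy $D$ and a martingale with increments bounded by $1$ and total conditional variance at most $p_DT$. Note that $p_DT\ge3/4$. By Lemma 1, copy $D$ receives at most $CLp_DT$ rounds with high probability. By Lemma 1 and Lemma 2 with $s=(p_DT)^{-1/2}$, the process then stays within $CL\sqrt{p_DT}$ of zero.

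Combine this with the guarantee of OFUL and take a union bound over at most $J^2$ copies. With probability at least $1-C/T$, at all times in all stages,
$$\Big|\frac{Y_D+R_D}{p_D}-V\Big|\le\omega_D\ \text{ for all }D,\qquad\frac{R_D}{p_D}\le\omega_D\ \text{ for }D\ge d^*. \tag{9}$$

Assume (9). If $d\ge d^*$, the left side of (8) is at least $V$ and the right side is at most $V$, so the stage does not end. In any stage that is reached, put $D'=\max\{d,d^\circ\}$. As long as (8) fails, (9) gives
$$R_D/p_D\le V+\omega_D-Y_D/p_D\le3\omega_D+3\omega_{D'} .$$
The regret of the stage is therefore at most
$$2+3\sum_Dp_D\omega_D+3\omega_{D'}\le CL^2\sqrt T\,\Big(Jd+\frac{(D')^2}d\Big).$$
Summing over the powers of two from $d_0$ to $\max\{d_0,d^\circ\}$ gives $CL^3\sqrt T\,(d_0+(d^*)^2/d_0)$. The event on which (9) fails contributes at most a constant. This proves (ii). ∎
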